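# Optimal Rates for Client-Reshuffling-Based Federated Learning with a Bounded Number of Visits per Client

Claude

*Autonomous unpublished manuscript*

## Abstract

Client reshuffling limits the load on devices by visiting each of $n$ clients once per meta-epoch. For $L$-smooth nonconvex losses with initial gap $\Delta$, the recent method FedCDR bounds the expected squared gradient norm after $T$ meta-epochs by $O(L\Delta/T)$. We improve this bound and determine how the best possible rate depends on the number of visits allowed. If a meta-epoch has $R$ rounds and visits each client at most $k\le\log_2\log_2 n$ times, the optimal rate is

$$\Theta\!\left(\frac{L\Delta}{T\min\{R,\;n^{(2^k-1)/(2^{k+1}-1)}\}}\right),$$

with absolute constants. The exponents are $1/3,3/7,7/15,\dots$. Recalling a vanishing fraction of the clients for a second visit therefore beats every once-per-epoch method by a polynomial factor. A cap of $\log_2\log_2 n-O(1)$ visits is necessary and sufficient to match unrestricted sampling. Our upper bound holds with $L$ replaced by the second-order dissimilarity of the clients, and it allows inexact local solvers with a constant relative error. Our lower bound covers randomized methods with adaptive client selection and any finite budget of local gradient or proximal calls.

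## 1 Introduction

In cross-device federated learning (FL), a server trains a model by contacting a small cohort of devices in each round. The devices hold different data, and each will work only occasionally. Independent sampling is convenient to analyze, but it misses some devices and burdens others repeatedly.

*Client reshuffling* (Malinovsky et al., 2023) removes this imbalance by cutting a random permutation of the clients into $R$ cohorts. The paper *Mitigating Data Heterogeneity Effect in Client-Reshuffling-Based Federated Learning*, cited below as [FedCDR], combines this schedule with Douglas–Rachford splitting. Its Theorem 1 gives $\mathbb E\|\nabla f(\tilde x)\|^2=O(L\Delta/T)$ after $T$ meta-epochs, plus a term for summable local errors. It needs no bound on gradient heterogeneity.

This guarantee values a whole meta-epoch at one gradient step. With unrestricted sampling, $n$ client contacts are worth about $\sqrt n$ steps. The difficulty under reshuffling is that the model depends on the clients already used, and those are exactly the clients that cannot be asked about it again. We therefore ask:

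> *How many gradient steps is a meta-epoch worth if no client may be visited more than $k$ times?*

We answer this question up to absolute constants.

### 1.1 OUR MAIN CONTRIBUTIONS

**New Method.** We introduce **FedRecall** (*Algorithm 1*). For $k=1$ it runs on the schedule of [FedCDR]. For $k\ge2$ it gives a few idle slots to clients that have already participated, without enlarging any cohort.

**Convergence Analysis.** Theorem 1 gives the following rates when $R\ge\sqrt n$. Here $\delta$ is the second-order dissimilarity, and $\delta=2L$ is always admissible.

| Method | Visits per client per meta-epoch | Order of $\mathbb E\Vert\nabla f(\tilde x)\Vert^2$ |
|---|---|---|
| FedCDR | $1$ | $L\Delta/T$ |
| FedRecall | $\le1$ | $\delta\Delta/(n^{1/3}T)$ |
| FedRecall | $\le2$ | $\delta\Delta/(n^{3/7}T)$ |
| FedRecall | $\le3$ | $\delta\Delta/(n^{7/15}T)$ |
| FedRecall | $\le\lfloor\log_2\log_2n\rfloor$ | $\delta\Delta/(n^{1/2}T)$ |

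**Matching Lower Bound.** Theorem 2 shows that the whole hierarchy is optimal. In particular, no choice of permutations or local solver can attain the two-visit rate with one visit.

**Technical Novelty.** Our estimator corrects the bias from used clients by sampling among them. It corrects the new bias in the same way, and the uncorrected fraction of clients is roughly squared at each level. Our hard instance enforces the same recursion: progress requires returning to a set of clients determined by the method's own earlier choices.

## 2 Related Work

**Federated Learning and Data Heterogeneity.** The recursive estimator of SARAH (Nguyen et al., 2017) leads to the $O(n+\sqrt nL\Delta/\epsilon^2)$ gradient complexity of SPIDER (Fang et al., 2018) and PAGE (Li et al., 2021). Peng et al. (2026) prove that this is optimal for individually smooth losses. Corrected local proximal problems go back to DANE (Shamir et al., 2014). Patel et al. (2022) and Jiang et al. (2025), among others, combine local work with recursive estimators under second-order similarity. We take both ingredients from this literature, and our stopping rule is of the relative type used by Jiang et al. (2024). These analyses do not limit how often a client is sampled.

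**Federated Learning with Client Reshuffling.** Malinovsky et al. (2023) treat convex losses. Demidovich et al. (2024) obtain nonconvex bounds containing heterogeneity terms, which the bound of [FedCDR] does not have. Shuffled variance reduction (Malinovsky et al., 2021; Medyakov et al., 2025) needs $O(nL\Delta/\epsilon^2)$ gradient calls. The survey of Emmanouilidis (2027) lists no reshuffling-specific lower bound for general smooth nonconvex objectives. Wang (2026) studies a different cap, on cohort size, for strongly convex problems.

**Lower Bound Techniques.** We use the chain and random rotation framework of Woodworth and Srebro (2016) and Carmon et al. (2020), and the alternating ownership of links from Arjevani and Shamir (2015). The idea that an answer reveals which samples produced it comes from adaptive data analysis (Hardt and Ullman, 2014). Our proofs do not invoke theorems from these papers.

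## 3 Preliminaries

We minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\mathbb R^d$, starting from $x^0$. Each $f_i$ is differentiable, and $n\ge4$. The cohort size $C$ divides $n$, and a meta-epoch consists of $R=n/C$ rounds.

**Assumption 1.** *(Bounded gap)* $f(x^0)-\inf f\le\Delta$.

**Assumption 2.** *(Smoothness)* Every $\nabla f_i$ is $L$-Lipschitz.

These are the assumptions of [FedCDR]. Our upper bound replaces the second by a weaker one.

**Assumption 3.** *(Second-order similarity)* Every $\nabla(f_i-f)$ is $\delta$-Lipschitz, where $\delta>0$.

Assumption 2 implies Assumption 3 with $\delta=2L$. Neither restricts $\|\nabla f_i-\nabla f\|$.

**Definition 1.** A random point $\tilde x$ is *$\epsilon$-approximately stationary* if $\mathbb E\|\nabla f(\tilde x)\|^2\le\epsilon^2$.

**Definition 2.** *(Visit cap)* A method has *cap $k$* if each client takes part in at most $k$ rounds of each meta-epoch.

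Throughout, $k$ is an integer with $1\le k\le\log_2\log_2n$. Put

$$\theta=n^{-1/(2^{k+1}-1)}\le2^{-1/2},\qquad N_k=n^{\frac{2^k-1}{2^{k+1}-1}}=\theta^{-(2^k-1)}=\sqrt{n\theta}=n\theta^{2^k}.\tag{1}$$

## 4 Algorithm

FedRecall works in cycles of two meta-epochs. The first collects a full gradient, and the second makes up to $P$ steps. The parameters are

$$P=\max\Big\{1,\Big\lfloor\min\Big\{\frac R4,\frac{N_k}{32}\Big\}\Big\rfloor\Big\},\quad p_l=\frac{\theta^{2^{l-1}}}4,\quad q_l=2^{-l}\theta^{2^l-1},\quad b_l=\Big\lfloor\frac{np_l}P\Big\rfloor-1.$$

Each step is taken by a single *leader* $j$. Given a model $x$ and a gradient estimate $v$, the leader forms

$$\phi(z)=f_j(z)+\langle v-\nabla f_j(x),z\rangle+\tfrac{3\delta}2\|z-x\|^2$$

and returns any $x^+$ with

$$\phi(x^+)\le\phi(x),\qquad\|\nabla\phi(x^+)\|\le\delta\|x^+-x\|+\zeta.\tag{2}$$

Here $\zeta\ge0$ is a tolerance. The local solver may use fresh randomness.

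---

**Algorithm 1** Federated Client Reshuffling with Recalls (**FedRecall**)

Repeat the following cycle $\lfloor T/2\rfloor$ times, calling the current model $x_0$.

1. Use one meta-epoch to collect $v_0=\nabla f(x_0)$.
2. Draw independent uniform permutations $\pi^1,\dots,\pi^k$ of $[n]$. Let $H_l$ be the set of entries read from $\pi^l$ so far. Put $E_l=H_1\cap\dots\cap H_l$ and $E_0=[n]$.
3. For $t=0,\dots,P-1$:
   - Read a leader $j$ from $\pi^1$. It computes $x_{t+1}$ from $(x_t,v_t)$ by (2) and also sends $d_j$, where $d_i:=\nabla f_i(x_{t+1})-\nabla f_i(x_t)$.
   - If $t=P-1$, or if $|E_l|>nq_l$ for some $l$, end the cycle at $x_{t+1}$.
   - For each $l$, read a set $S_l$ of $b_l$ new entries from $\pi^l$. Using $H_l$ and $E_l$ as they were *before* this reading, contact the clients in $S_l\cap E_{l-1}$ and set

$$v_{t+1}=v_t+d_j+\sum_{l=1}^k\frac{n-|H_l|}{nb_l}\sum_{i\in S_l\cap E_{l-1}}(d_i-d_j).\tag{3}$$

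**Output.** Choose a cycle and $t\in\{1,\dots,P\}$ uniformly. Return that cycle's $x_t$ if it was computed, and its $x_1$ otherwise.

---

The permutation $\pi^1$ is the ordinary reshuffling schedule of the second meta-epoch. We split this meta-epoch into $P$ windows of $\lfloor R/P\rfloor$ rounds, one per step. The leader is the first client of its window, and $S_1$ consists of the first $b_1$ clients scheduled after the window's first round. Other entries of $\pi^1$ are not read, and those clients stay idle.

A client contacted through $\pi^l$ with $l\ge2$ belongs to $H_1$, so it has already participated. Such a *recall* takes an idle slot after the first round of the window.

## 5 Convergence Analysis

**Theorem 1.** *Suppose Assumptions 1 and 3 hold and $T\ge2$. Algorithm 1 has cap $k$, contacts at most $C$ clients per round, and satisfies*

$$\mathbb E\|\nabla f(\tilde x)\|^2\le\frac{324\,\delta\Delta}{P\lfloor T/2\rfloor}+4\zeta^2=O\!\left(\frac{\delta\Delta}{T\min\{R,N_k\}}+\zeta^2\right).$$

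*The expected number of recalls per cycle is at most $n\theta^3/12$.*

**Remark 1.** The proof is in Appendix A.

- *(Few recalls)* For $k=2$, the improvement from $n^{1/3}$ to $n^{3/7}$ costs at most $n^{4/7}/12$ expected recalls per cycle.
- *(Local work)* Under Assumption 2 with $\delta=2L$, the single step $x^+=x-v/(3\delta)$ satisfies (2) with $\zeta=0$. Indeed, $\nabla\phi(x^+)=\nabla f_j(x^+)-\nabla f_j(x)$ and $\phi(x^+)-\phi(x)\le\frac{L-3\delta}2\|x^+-x\|^2$. Two gradients per visit then suffice, and clients keep no state.
- *(No client selection is needed)* One may instead run $k$ independent reshufflings side by side, with cohorts of size at most $kC$. Every client then has exactly $k$ slots. The same bound holds if $S_l$ is read from the $l$-th schedule in the same way as $S_1$.

**Corollary 1.** *With $\zeta\le\epsilon/4$, Algorithm 1 finds an $\epsilon$-approximately stationary point in*

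$$O\!\left(\frac nC+\Big(1+\frac{n^{2^k/(2^{k+1}-1)}}C\Big)\frac{\delta\Delta}{\epsilon^2}\right)$$

*communication rounds.*

For the lower bound we allow a much larger class. A *$Q$-call method* is randomized and chooses each cohort, of any size, from the transcript of earlier rounds. Each chosen client sees that transcript and makes up to $Q$ adaptive calls to $f_i$, $\nabla f_i$, or $\operatorname{prox}_{\eta f_i}$ with $0<\eta<1/L$. All answers enter the transcript when the round ends. Query points and the output are unrestricted.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For all $n,R,k$ as above, $T,Q\ge1$ and $L,\Delta>0$, there are a dimension $d$ and a distribution over problems satisfying Assumptions 1 and 2 such that every $Q$-call method with cap $k$, run for $T$ meta-epochs, has*

$$\Pr\left[\|\nabla f(\tilde x)\|^2\ge\frac{c\,L\Delta}{T\min\{R,N_k\}}\right]\ge\frac12.$$

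**Remark 2.** The proof is in Appendices B and C. These instances satisfy Assumption 3 with $\delta=2L$, so the dependence on $\delta$ in Theorem 1 is also optimal.

**Corollary 2.** *Let $C\le\sqrt n$. The rate $O(L\Delta/(\sqrt n\,T))$ is attainable with cap $k$ if and only if $k\ge\log_2\log_2n-O(1)$.*

This follows from the two theorems and $N_k/\sqrt n=2^{-(\log_2n)/(2^{k+2}-2)}$. At this threshold FedRecall makes $O(n+\sqrt nL\Delta/\epsilon^2)$ gradient calls, the order that Peng et al. (2026) show is necessary even without a cap.

## 6 Conclusion

A meta-epoch with visit cap $k$ is worth $\Theta(\min\{R,N_k\})$ gradient steps. The loss caused by limiting participation is polynomial for every fixed cap when cohorts are small. It disappears at about $\log_2\log_2n$ visits.

# Appendix

## A Proofs of Convergence Analysis for *Algorithm 1*

Within a cycle, write $e_t=v_t-\nabla f(x_t)$ and $r_t=\|x_{t+1}-x_t\|$. Sums over $t$ run over the steps actually taken. If $P\ge2$, then (1) gives $np_l/P\ge N_k/(4P)\ge8$, and hence $b_l\ge np_l/(2P)$.

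**Lemma 1.** *A point satisfying (2) exists, and every step satisfies*

$$f(x_{t+1})\le f(x_t)-\frac\delta2r_t^2+\frac{\|e_t\|^2}{2\delta},\qquad\|\nabla f(x_{t+1})\|\le5\delta r_t+\|e_t\|+\zeta.$$

*Proof.* Let $h=f_j-f$. Since $\nabla h$ is $\delta$-Lipschitz,

$$\phi(z)-\phi(x_t)\ge f(z)-f(x_t)+\langle e_t,z-x_t\rangle+\delta\|z-x_t\|^2.$$

Thus $\phi$ is coercive, and its minimizers satisfy (2). Taking $z=x_{t+1}$ and using Young's inequality gives the first bound. The second follows from (2) and

$$\nabla\phi(x_{t+1})=\nabla f(x_{t+1})+\nabla h(x_{t+1})-\nabla h(x_t)+e_t+3\delta(x_{t+1}-x_t).\qquad\square$$

The first bound and (3) show inductively that $r_t$, $e_t$ and $f(x_t)$ are bounded. All expectations below are therefore finite.

**Lemma 2.** *Let $\Sigma=\mathbb E\sum_tr_t^2$. Then $\mathbb E\sum_t\|e_t\|^2\le\delta^2\Sigma/4$.*

*Proof.* Since $e_0=0$, we may assume $P\ge2$. Condition on everything read or computed just before the sets $S_l$ are read at step $t$. The positions read are fixed in advance, so the $S_l$ are independent uniform $b_l$-subsets of $[n]\setminus H_l$.

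The $l$-th summand in (3) has conditional mean $\frac1n\sum_{i\in E_{l-1}\setminus E_l}(d_i-d_j)$. These index sets partition $[n]\setminus E_k$. Therefore

$$e_{t+1}-e_t=-\frac1n\sum_{i\in E_k}(d_i-d_j)+\xi_t,$$

where $\xi_t$ has conditional mean zero.

Assumption 3 gives $\|d_i-d_j\|\le2\delta r_t$. The update is performed only when $|E_l|\le nq_l$ for all $l$. Hence the first term has norm at most $2\delta q_kr_t\le\delta r_t/N_k$.

A mean of $b$ samples without replacement has variance at most $1/b$ times the population second moment. Since $q_{l-1}/p_l=2^{3-l}/\theta$, the conditional second moment of $\xi_t$ is at most

$$4\delta^2r_t^2\sum_l\frac{q_{l-1}}{b_l}\le4\delta^2r_t^2\cdot\frac{2P}n\cdot\frac8\theta=\frac{64P\delta^2r_t^2}{N_k^2}.$$

Set all increments to zero once the cycle ends. The decision to end is made before the $S_l$ are read, so the $\xi_t$ remain martingale differences. Cauchy–Schwarz for the biases and orthogonality for the $\xi_t$ give

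$$\mathbb E\|e_t\|^2\le2(1+64)P\delta^2\Sigma/N_k^2.$$

Sum over at most $P$ indices and use $130P^2/N_k^2\le130/1024<1/4$. $\square$

**Lemma 3.** *In each cycle there is an event $\mathcal A$, independent of $x_1$, with $\Pr(\mathcal A)\le1/P$, outside which all $P$ steps are taken.*

*Proof.* Assume $P\ge2$, since otherwise $\mathcal A=\emptyset$ works. Let $\bar E_l$ be the value of $E_l$ after all scheduled readings, ignoring early termination. Let $\mathcal A$ be the event that $|\bar E_l|>nq_l$ for some $l$. Early termination implies $\mathcal A$.

The set $\bar E_l$ is an intersection of independent uniform subsets with fixed sizes at most $np_1,\dots,np_l$. Its membership indicators have nonpositive pairwise covariances, so

$$\operatorname{Var}|\bar E_l|\le\mathbb E|\bar E_l|\le np_1\cdots p_l=2^{-l}nq_l.\tag{4}$$

Chebyshev's inequality and (1) give

$$\Pr(\mathcal A)\le\sum_{l=1}^k\frac4{n\theta^{2^l-1}}\le\frac{4N_k}{n(1-\theta)}=\frac{4\theta}{(1-\theta)N_k}\le\frac{10}{N_k}\le\frac1P.$$

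The event $\mathcal A$ depends only on the cycle's permutations and is invariant under a common relabeling of the clients. It is therefore independent of the first leader, jointly with the past and the solver's randomness. These determine $x_1$. $\square$

***Proof of Theorem 1.*** In the second meta-epoch, a client is contacted at most once through each permutation, so the cap holds. If $P\ge2$, a window has at least $C(R/P-2)\ge n/(2P)$ slots after its first round. These suffice because

$$\sum_lb_l\le\frac n{4P}\sum_l\theta^{2^{l-1}}\le\frac n{2P}.$$

Clients recalled through $\pi^l$ lie in $\bar E_l$. Summing (4) over $l\ge2$ bounds the expected number of recalls by $n\theta^3/12$.

Let $\mathcal D$ be the expected decrease of $f$ in a cycle. Lemmas 1 and 2 give $\mathcal D\ge\frac38\delta\Sigma$. With Minkowski's inequality they also give

$$\mathbb E\sum_t\|\nabla f(x_{t+1})\|^2\le2(5+\tfrac12)^2\delta^2\Sigma+2P\zeta^2\le162\,\delta\mathcal D+2P\zeta^2.$$

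Replacing missing iterates by $x_1$ adds at most $P\,\mathbb E[\mathbf 1_{\mathcal A}\|\nabla f(x_1)\|^2]$ to the left side. By Lemma 3 this is at most $\mathbb E\|\nabla f(x_1)\|^2$, so the left side at most doubles. Sum over cycles, use $\sum\mathcal D\le\Delta$, and divide by $P\lfloor T/2\rfloor$. Finally, $P\ge\min\{R,N_k\}/64$. $\square$

## B Construction of the Hard Instance

Notation introduced below is local to Appendices B and C. All implied constants are absolute. A function is $L$-smooth if its gradient is $L$-Lipschitz.

**Definition 3.** Functions $F_1,\dots,F_n$ on $\mathbb R^{d_0}$, with mean $F$, form a *barrier of height $\mathcal H\ge1$* if the following hold.

- **(B1)** Each $F_i$ is $O(1)$-smooth with $F_i(0)=0$. Moreover $F\ge-\mathcal H$, and $\langle\nabla F(w),w\rangle$ is bounded below.
- **(B2)** $\|\nabla F(w)\|>1/20$ whenever $|w_{d_0}|<1$.
- **(B3)** Every schedule with cap $k$ has subspaces $W_1\subseteq\dots\subseteq W_{TR+1}=\{w_{d_0}=0\}$ with the following property. For each client $i$ visited in round $\tau$, there is a subspace $W_{\tau,i}$, determined by $i$ and the earlier cohorts, such that
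$$W_\tau\subseteq W_{\tau,i}\subseteq W_{\tau+1},\qquad\nabla F_i(W_{\tau,i})\subseteq W_{\tau,i}.$$

We construct a barrier of height $O(TN_k)$ from $T$ modules. Crossing a module will require some client to participate $k+1$ times.

### B.1 Three auxiliary maps

Write $z_\pm=\max\{\pm z,0\}$ coordinatewise. Fix a smooth, concave, nondecreasing $\rho_0:[0,\infty)\to[0,2]$ that is the identity on $[0,1]$ and constant on $[3,\infty)$. In any dimension put $\rho(z)=\rho_0(\|z\|)z/\|z\|$, with $\rho(0)=0$. Then $\|\rho\|\le2$, $\|\nabla\rho\|\le1$, $\|\nabla^2\rho\|=O(1)$, and $\nabla\rho(z)v\in\operatorname{span}\{v,z\}$.

Let $\operatorname{hub}(t)=\int_0^t\min\{u,1\}\,du$. For $D>0$ define

$$\Lambda_D(v,z)=\tfrac12\|z_-\|^2-\operatorname{hub}(\|z_+\|)+\tfrac12(\|z\|-D)_+^2-\langle v,\rho(z)\rangle.$$

We call the last summand the *coupling*. An input $v$ with a positive part forces $z$ to become large.

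**Lemma 4.** *Without its coupling, $\Lambda_D$ is $3$-smooth and its gradient is supported within the support of $z$. If $\|v\|\le1/2$, then $\Lambda_D\ge-D-2$, and $\|\nabla_z\Lambda_D\|\ge\|v_+\|$ whenever $\|z\|\le D$.*

*Proof.* The first and third summands are half squared distances to convex sets. Also,

$$\operatorname{hub}(\|z_+\|)=\max\{\langle u,z\rangle-\tfrac12\|u\|^2:u\ge0,\ \|u\|\le1\}.$$

So all three are $1$-smooth, and the support claim follows by differentiation. The lower bound follows from $-t+\frac12(t-D)_+^2\ge-D-\frac12$.

For $\|z\|\le D$,

$$-\nabla_z\Lambda_D=z_-+\frac{z_+}{\max\{1,\|z_+\|\}}+\nabla\rho(z)v.$$

If $\|z\|\le1$, this vector is coordinatewise at least $v$. Otherwise the first two terms together have norm at least $1$, and the last has norm at most $1/2$. $\square$

The next map identifies which clients contributed to a vector, without revealing any other direction. In $\mathbb R^{\{0,\dots,s\}}$ put $g_i=\mathbf e_0+\mathbf e_i$ and $V_A=\operatorname{span}\{g_i:i\in A\}$. Let $V=V_{[s]}=\{\xi:\xi_0=\sum_{i\ge1}\xi_i\}$. Gradients are taken within $V$.

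**Lemma 5.** *There is a smooth $\Gamma:V\to\mathbb R^s_{\ge0}$ such that:*

1. *$\|\Gamma\|\le2$, $\|\nabla\Gamma\|\le2\sqrt s$ and $\|\nabla^2\Gamma\|=O(s^2)$;*
2. *$\|\Gamma(\xi)\|\ge1$ if $\xi_0\ge2$;*
3. *if $\xi\in V_A$, then $\Gamma(\xi)$ is supported on $A$ and every $\nabla\Gamma_i(\xi)$ lies in $V_A$.*

*Proof.* Let $\psi$ be the square of a fixed smooth nondecreasing function that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put $\varphi(t)=\int_{-\infty}^t\psi(su)\,du$. Then $\varphi(t)\ge t-1/s$ and $|\varphi''|=O(s\sqrt{\varphi'})$.

By monotonicity and the implicit function theorem, the equation

$$\xi_0+\sigma=1+\sum_{i=1}^s\varphi(\xi_i-\sigma)\tag{5}$$

defines a smooth function $\sigma(\xi)$. At $\sigma=0$ the right side is at least $\xi_0$, so $\sigma(\xi)\ge0$. Set

$$u_i=\varphi(\xi_i-\sigma),\qquad\lambda_i=\varphi'(\xi_i-\sigma)\in[0,1],\qquad\lambda=\sum_i\lambda_i,\qquad\Gamma=\rho(\sqrt s\,u).$$

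If $\xi_0\ge2$, then (5) gives $\sum u_i\ge1$, so $\|\sqrt s\,u\|\ge1$. This proves (2).

If $\xi\in V_A$ and $i\notin A$, then $\xi_i=0$, so $u_i=\lambda_i=0$. With $\vartheta=\xi_0+\sigma$ we have $u_i=\varphi(\langle g_i,\xi\rangle-\vartheta)$. Hence

$$\nabla\vartheta=\frac{\sum_i\lambda_ig_i}{1+\lambda}\in V_A,\qquad\nabla u_i=\lambda_i(g_i-\nabla\vartheta)\in V_A.$$

This proves (3).

For (1), differentiate along a line with unit direction $h$. Equation (5) gives $(1+\lambda)\dot\sigma=\sum\lambda_ih_i-h_0$. Thus $|\dot\sigma|\le(1+\lambda)^{-1/2}$ and $\|\dot u\|\le1+\sqrt\lambda|\dot\sigma|\le2$.

Put $\omega_i=\varphi''(\xi_i-\sigma)(h_i-\dot\sigma)^2$. Then $\ddot u_i=\omega_i-\lambda_i\ddot\sigma$ and $(1+\lambda)\ddot\sigma=\sum\omega_i$. Therefore

$$\|\ddot u\|\le2\sum_i|\omega_i|\le O(s)\Big(1+\frac{\sqrt{s\lambda}}{1+\lambda}\Big)=O(s^{3/2}).$$

The chain rule now gives (1). $\square$

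The third map assigns a separate coordinate to each set of contributors. Let the coordinates of $y$ be partitioned into groups $J$. For each set $S$ that meets every group at most once, put

$$\Psi_S(y)=\prod_{i\in S}y_i\Big/\prod_J\sqrt{1+\|y_J\|^2}.$$

**Lemma 6.** *We have $\|\Psi\|=1$, $\|\nabla\Psi\|\le1$ and $\|\nabla^2\Psi\|=O(1)$. If at least $2\mu$ groups have $\|y_J\|\ge1$, then $\sum_{|S|\ge\mu}\Psi_S^2\ge1/2$.*

*Proof.* The map $\Psi$ is the tensor product of the unit vectors $\omega_J=(1,y_J)/\sqrt{1+\|y_J\|^2}$. Along a direction $h$ we have $\dot\omega_J\perp\omega_J$, $\|\dot\omega_J\|\le\|h_J\|$ and $\|\ddot\omega_J\|=O(\|h_J\|^2)$.

The terms of $\dot\Psi$ are orthogonal, so $\|\dot\Psi\|\le\|h\|$. In $\ddot\Psi$, the terms containing some $\ddot\omega_J$ have total norm $O(\|h\|^2)$. The remaining terms, indexed by pairs of groups, are orthogonal, and their sum has norm at most $\sqrt2\|h\|^2$.

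Under the distribution $(\Psi_S^2)_S$, each group is met independently with probability $\|y_J\|^2/(1+\|y_J\|^2)$. The last claim follows by comparison with fair coins. $\square$

### B.2 The modules

For $0\le l\le k$, let $m_l$ be the largest power of two not exceeding $n\min\{1,2^{40l}\theta^{2^l-1}\}$. Put $m_{k+1}=1$. The logarithm of $2^{40l}\theta^{2^l-1}$ is concave in $l$ and vanishes at $l=0$. Hence $m_0\ge m_1\ge\dots\ge m_k\ge1$.

At level $l$, split $[m_0]$ into $m_l$ equal consecutive *groups*. These partitions are nested. Set $M=160$ and $\mu_l=16^{-l}m_l$. For $1\le l\le k+1$ set

$$\kappa_l=2\cdot64^l,\quad c_l=\frac{n\sqrt{m_l}}{m_{l-1}}+\frac n{m_k},\quad B_l=M\kappa_lc_l,\quad D_{l-1}=M\kappa_l^2B_l.$$

**Variables.** A module has the variables $z^0,x^1,y^1,z^1,\dots,x^k,y^k,z^k,x^{k+1}$, in this order. For $1\le l\le k$:

- $x^l$ lies in an orthogonal sum of copies of $V$, one per group, with $s=m_0/m_l$. Each client $i\le m_0$ thus has a vector $g_i$.
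- $y^l\in\mathbb R^{m_0}$.
- $z^l$ has two coordinates $(S,\pm)$ for each set $S$ with $|S|\ge\mu_l$ that meets every group at most once. We call $S$ their *label*.

The variable $z^0$ is a scalar with label $[m_0]$. The variable $x^{k+1}$ is a scalar, and at this level all $g_i=1$.

Let $a_i^l(z^l)$ be the sum of squares of the coordinates whose label contains $i$, divided by $D_l^2+\|z^l\|^2$. Define

$$K_l(z^{l-1})=\frac{64^l\sqrt{m_l}}{m_{l-1}}\sum_{i\le m_0}a_i^{l-1}(z^{l-1})g_i,\qquad\Phi_{(S,\pm)}=\pm\Psi_S,\qquad\nu(t)=\frac{t^2}{2+2t^2}.$$

**Terms.** Each variable has one term of its own, involving only it and the preceding variable:

$$\begin{aligned}
z^0:&\quad\Lambda_{D_0}\big(\nu(\hat x/B_{k+1}),z^0\big),\\
x^l:&\quad\frac{\|x^l\|^2}{2B_l}-\Big\langle K_l(z^{l-1}),\,2\kappa_lB_l\,\rho\Big(\frac{x^l}{2\kappa_lB_l}\Big)\Big\rangle,\\
y^l:&\quad\frac1{\mu_l}\sum_J\Lambda_{M\sqrt{\mu_l}}\Big(\tfrac14\Gamma(\sqrt{\mu_l}\,x^l_J/B_l),\,\sqrt{\mu_l}\,y_J^l\Big),\\
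z^l:&\quad\Lambda_{D_l}\big(\tfrac14\Phi(y^l/M),z^l\big).
\end{aligned}$$

Here $\hat x$ is the last variable of the preceding module. In the first module, replace $\nu(\hat x/B_{k+1})$ by $1/4$. Every first argument of $\Lambda$ has norm at most $1/2$. Let $F$ be the sum of all terms in $T$ consecutive modules.

**Ownership.** We distribute the terms as follows, so that $F=\frac1n\sum F_i$.

- In the inner product of each $x$-term, client $i$ receives $n$ times the summand containing $a_i^{l-1}$.
- Each even client receives the couplings of the $y$-terms, multiplied by $n/\lfloor n/2\rfloor$.
- Each odd client receives the couplings of the $z^l$-terms with $l\ge1$, multiplied by $n/\lceil n/2\rceil$.
- Every client receives all remaining parts.

We will use the bounds

$$\|K_l\|\le\kappa_l,\qquad\|\nabla K_l\|\le2\kappa_l/D_{l-1}.\tag{6}$$

To prove them, note that a level-$(l-1)$ label $S$ has at most $m_{l-1}/m_l$ members in each level-$l$ group. Hence $\|\sum_{i\in S}g_i\|^2\le2m_{l-1}^2/m_l$. For a unit vector $h$ it follows that $\langle K_l(z),h\rangle=\langle z,Az\rangle/(D_{l-1}^2+\|z\|^2)$, with $A$ diagonal and $\|A\|\le\kappa_l$. The gradient of this function has norm at most $4\kappa_l\|z\|/(D_{l-1}^2+\|z\|^2)\le2\kappa_l/D_{l-1}$.

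**Lemma 7.** *These functions satisfy (B1) with $\mathcal H=O(TN_k)$.*

*Proof.* Put $G=64^ln\sqrt{m_l}/m_{l-1}$, $t=2\kappa_lB_l$ and $D=D_{l-1}$. Then $G\le t\le D$. The first two derivatives of $a_i^{l-1}$ are $O(1/D)$ and $O(1/D^2)$. Client $i$'s inner product in the $x^l$-term therefore has Hessian

$$O\big(G(t/D^2+1/D+1/t)\big)=O(1).$$

The $y^l$-term is separable over groups. It is $O(1)$-smooth by Lemmas 4 and 5, because $s\le n/m_k\le B_l$. The $z$-terms are $O(1)$-smooth by Lemmas 4 and 6. The same bounds hold for the couplings alone. Each variable occurs in at most two terms, so every $F_i$ is $O(1)$-smooth.

Clearly $F_i(0)=0$. The quadratic parts contribute a quadratically growing amount to $\langle\nabla F(w),w\rangle$, and all other parts are globally Lipschitz. This inner product is therefore bounded below.

The $z^l$-term is at least $-D_l-2$. The $x^l$-term is at least $-\kappa_l^2B_l/2$. The $y^l$-term is at least $-16^l(M\sqrt{\mu_l}+2)$. Since $c_l\ge\sqrt{m_l}$, a module is bounded below by $-O(\sum_l2^{18l}c_l)$. It remains to show that

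$$c_l=O(2^{-20l}N_k).\tag{7}$$

Call $j$ *truncated* if $2^{40j}\theta^{2^j-1}>1$. This forces $\theta>2^{-40}$, and it forces $j=O(1)$ because $\theta\le2^{-1/2}$.

Let $l\le k$. If $l-1$ is not truncated, then $n\sqrt{m_l}/m_{l-1}\le2^{41-20l}\sqrt{n\theta}$. Otherwise this ratio is at most $2\sqrt n=O(N_k)$, and $l=O(1)$.

Similarly, $n/m_k\le2^{1-40k}N_k$ if $k$ is not truncated. Otherwise $n/m_k\le2$ and $k=O(1)$. Since $40k\ge20(k+1)$, this proves (7) for all $l\le k+1$. $\square$

**Lemma 8.** *These functions satisfy (B2).*

*Proof.* First we bound the gradient of each term with respect to the *preceding* variable.

- For an $x^l$-term, (6) gives $(2\kappa_l/D_{l-1})(4\kappa_lB_l)=8/M$.
- For a $y^l$-term, Lemma 5 gives $\sqrt{m_l/\mu_l}\,\sqrt s/B_l\le1/M$.
- For a $z$-term, Lemma 6 or $|\nu'|\le1/2$ gives $1/M$.

Suppose $\|\nabla F\|\le1/20$. Since $M=160$, the gradient of every term with respect to its own variable then has norm at most $1/10$. We follow the variables in order.

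If the input to the $z^0$-term is at least $1/4$, Lemma 4 gives $|z^0|>D_0$.

Assume $\|z^{l-1}\|>D_{l-1}$, so that $\sum_ia_i^{l-1}\ge\mu_{l-1}/2$. If $\|x^l\|>2\kappa_lB_l$, the gradient of the $x^l$-term would have norm at least $2\kappa_l-\kappa_l$, which is impossible. So $\rho$ acts as the identity, and

$$\|x^l/B_l-K_l\|\le1/10.\tag{8}$$

Let $l\le k$. The numbers $\alpha_J=\frac{m_l}{m_{l-1}}\sum_{i\in J}a_i^{l-1}$ lie in $[0,1]$ and have mean at least $8\cdot16^{-l}$. Thus at least $4\mu_l$ groups have $\alpha_J\ge4\cdot16^{-l}$. For these groups, coordinate $0$ of $\sqrt{\mu_l}(K_l)_J$ equals $16^l\alpha_J\ge4$. By (8), coordinate $0$ of $\sqrt{\mu_l}x_J^l/B_l$ is below $2$ for at most $\mu_l/400$ of them.

Consider a remaining group with $\|y_J^l\|\le M$. By Lemmas 4 and 5, it contributes at least $1/(16\mu_l)$ to the squared gradient of the $y^l$-term. There are therefore at most $0.16\mu_l$ such groups, and at least $2\mu_l$ groups have $\|y^l_J\|>M$.

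By Lemma 6, the input to the $z^l$-term has a positive part of norm at least $1/(4\sqrt2)>1/10$. Lemma 4 gives $\|z^l\|>D_l$.

For $l=k+1$ we have $K_{k+1}\ge64^{k+1}16^{-k}/2\ge2$. Then (8) gives $x^{k+1}\ge B_{k+1}\ge1$, and the next module's input is at least $1/4$. By induction, the last coordinate of the last module is at least $1$. $\square$

**Lemma 9.** *These functions satisfy (B3).*

*Proof.* Let round $\tau$ lie in meta-epoch $t\in\{1,\dots,T\}$. Let $A_l$ be the set of clients in $[m_0]$ with at least $l$ visits in earlier rounds of this meta-epoch.

In $W_\tau$, modules before $t$ are unrestricted and modules after $t$ are zero. In module $t$, the variable $z^0$ is unrestricted and $x^{k+1}=0$. For $1\le l\le k$ we require

$$x^l\in\operatorname{span}\{g_i:i\in A_l\},\qquad\operatorname{supp}y^l\subseteq A_l,\qquad z^l\text{ supported on labels contained in }A_l.$$

Suppose round $\tau$ is the $h$-th visit of client $i\le m_0$ in this meta-epoch. The cap gives $h\le k$. Obtain $W_{\tau,i}$ from $W_\tau$ by adding the direction $g_i$ in $x^h$ and, if $i$ is even, the coordinate $y_i^h$. For $i>m_0$ put $W_{\tau,i}=W_\tau$. The required inclusions hold. We check invariance part by part.

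- The parts involving only one variable preserve the subspace, by Lemma 4.
- All couplings in modules after $t$ have zero gradient, because $\nu,a_i^l,\Gamma,\Phi$ and $\rho$ vanish at zero. Couplings in modules before $t$, and the $z^0$-coupling of module $t$, involve only unrestricted variables.
- Consider client $i$'s inner product in the $x^l$-term. Its gradient in $z^{l-1}$ is supported within the support of $z^{l-1}$. Its gradient in $x^l$ lies in $\operatorname{span}\{g_i,x^l\}$, which is allowed when $l\le h$. When $l>h$ we have $i\notin A_{l-1}$, so $a_i^{l-1}=0$ and this gradient vanishes.
- For an even client, the same set of clients governs $x^l$ and $y^l$. Lemma 5(3) shows that the $y^l$-couplings preserve the subspace.
- For an odd client, the set $A_l$ governs both $y^l$ and $z^l$. We have $\Psi_S=0$ if $S\not\subseteq A_l$. If $S\subseteq A_l$ and $j\notin A_l$, then $\Psi_S$ is even in $y_j$, so $\partial_j\Psi_S=0$ at $y_j=0$. Thus the $z^l$-coupling preserves the subspace. $\square$

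**Lemma 10.** *There is also a barrier of height $O(TR)$.*

*Proof.* On scalar variables $w_0,\dots,w_{TR+1}$, take

$$F=\Lambda_M(\tfrac14,w_0)+\sum_{j=1}^{TR+1}\Lambda_M(\nu(w_{j-1}/M),w_j).$$

Give coupling $j\ge1$ to the clients with the parity of $j$, with the weights used above. Give everything else to all clients. Property (B1) follows from Lemma 4, as in Lemma 7. If $\|\nabla F\|\le1/20$, each term has derivative at most $1/10$ in absolute value in its own variable. Lemma 4 then gives $|w_j|>M$ for $j=0,1,\dots$ in turn, which proves (B2).

For (B3), let $W_\tau$ be spanned by the coordinates $w_0,\dots,w_{\tau-1}$. Put $W_{\tau,i}=W_{\tau+1}$ if $i\equiv\tau\pmod2$, and $W_{\tau,i}=W_\tau$ otherwise. $\square$

## C Proof of the Lower Bound for Randomized Methods

A randomized method can query points slightly outside the subspaces of (B3). We first modify the functions so that such queries reveal nothing more. Write $\Pi_W$ for orthogonal projection onto $W$.

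**Lemma 11.** *Let $G$ be $L$-smooth, and let $\mathcal W$ be a finite family of subspaces with $\nabla G(W)\subseteq W$ for all $W\in\mathcal W$. Then there are $r>0$ and a $2L$-smooth $\tilde G$ with two properties. Its value and gradient are everywhere within $1/100$ of those of $G$. For every $W\in\mathcal W$, it equals $\tilde G\circ\Pi_W$ on the open $r$-neighborhood of $W$.*

*Proof.* Close $\mathcal W$ under intersections, and process its members in order of nondecreasing dimension. We maintain invariance of every member, and the required identity near every processed member.

Let $G$ be the current function, $L'$ its smoothness constant, and $W$ the next subspace. Put $t(x)=\operatorname{dist}(x,W)$ and $E=G-G\circ\Pi_W$. Invariance gives $\nabla(G\circ\Pi_W)(x)=\nabla G(\Pi_Wx)$. Hence $\|\nabla E\|\le L't$ and $|E|\le L't^2/2$.

For any $\omega,r_1>0$, choose a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ near zero, vanishes for $t\ge r_1$, and satisfies $|t\chi'|,|t^2\chi''|\le\omega$. A sufficiently slow step function of $\log t$ has these properties. Replace $G$ by $G-\chi(t)E$.

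Almost everywhere, the new Hessian differs from $(1-\chi)\nabla^2G+\chi\nabla^2(G\circ\Pi_W)$ by at most $3\omega L'$. The new function is therefore $(1+3\omega)L'$-smooth. It has the required identity near $W$. Its value and gradient change by amounts that tend to zero with $r_1$.

Now take another $W'\in\mathcal W$. If $W'\supsetneq W$, then $W'$ is unprocessed. It stays invariant because $\nabla G(x)$, $\nabla G(\Pi_Wx)$ and $x-\Pi_Wx$ lie in $W'$ for $x\in W'$.

Otherwise $Y=W\cap W'$ has smaller dimension than $W$ and is already processed. By equivalence of norms on the quotient by $Y$, any $x$ within $r_1$ of both $W$ and $W'$ is within a fixed multiple of $r_1$ of $Y$. The same is then true of $\Pi_Wx$. For small $r_1$ this gives $G(x)=G(\Pi_Yx)=G(\Pi_Wx)$, so $E(x)=0$. Thus the function is unchanged on the $r_1$-neighborhood of $W'$.

There are finitely many steps, so sufficiently small choices of $\omega$ and $r_1$ prove the lemma. $\square$

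**Lemma 12.** *If a barrier of height $\mathcal H$ exists, the conclusion of Theorem 2 holds with threshold $cL\Delta/\mathcal H$.*

*Proof.* Apply Lemma 11 to each $F_i$ and the finite family of all its possible subspaces $W_{\tau,i}$. Let $r\le1$ be a common radius. Choose $\gamma>0$ with $\langle\nabla F(w),w\rangle\ge-\gamma$, and put $\beta=1+200\gamma+\max_i\|\nabla F_i(0)\|$.

Let $U$ be a uniformly random $d\times d_0$ matrix with orthonormal columns. Fix a smooth cutoff $\chi_0$ with values in $[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Define

$$\hat f_i(x)=\chi_0(\|x\|/\beta)\,\tilde F_i(U^\top x)+\frac{L_1}2(\|x\|-\beta/2)_+^2,$$

and let $\hat f$ be the mean of these functions.

*Smoothness and gap.* On $\|x\|\le2\beta$, the value and gradient of $\tilde F_i(U^\top x)$ are $O(\beta^2)$ and $O(\beta)$. The first summand is therefore $O(1)$-smooth with gradient $O(\beta)$. Choose the absolute constant $L_1$ so that $\|\nabla\hat f(x)\|\ge1$ for $\|x\|\ge\beta$. Every $\hat f_i$ is then $L_0$-smooth for an absolute $L_0$, and $\hat f(0)-\inf\hat f\le2\mathcal H$. The same smoothness bound holds with $U\Pi_W$ in place of $U$.

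*Large gradients.* For $\|x\|<\beta$, put $w=U^\top x$. The gradient of the penalty is $\lambda x$ with $\lambda\ge0$, and $\lambda=0$ unless $\|x\|>\beta/2$. Hence

$$\|U\nabla F(w)+\lambda x\|^2\ge\|\nabla F(w)\|^2-2\lambda\gamma+\frac{\lambda^2\beta^2}4\ge\|\nabla F(w)\|^2-\frac{4\gamma^2}{\beta^2}.$$

Combining this with (B2) and the error $1/100$ from Lemma 11, we obtain

$$\|\nabla\hat f(x)\|\ge\tfrac1{40}\quad\text{if }\|x\|\ge\beta\text{ or }|(U^\top x)_{d_0}|<1.\tag{9}$$

*An ideal run.* Fix the method's random seed. In the ideal run, client $i$ in round $\tau$ is answered using $U\Pi_W$ in place of $U$, where $W=W_{\tau,i}$. Associate this $W$ with the client's query points and returned proximal points. Associate $W_{TR+1}$ with the output. There are at most $2TRnQ+1$ such points.

Consider one of these points $x$ and fix a possible subspace $W$. By (B3), if $x$ is associated with $W$, then all subspaces used in earlier rounds lie in $W$. So $U\Pi_W$ determines whether $x$ is associated with $W$, and determines $x$ in that case.

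Given $U\Pi_W$, the image of a unit vector in $W^\perp$ is uniform on the unit sphere of $(UW)^\perp$. On the event just described, therefore,

$$\mathbb E[\operatorname{dist}^2(U^\top x,W)\mid U\Pi_W]\le\frac{d_0\|x\|^2}{d-d_0}.$$

Apply Markov's inequality and sum over the disjoint events indexed by $W$. The probability that $\|x\|<2\beta$ and $\operatorname{dist}(U^\top x,W)\ge r$ is at most $4\beta^2d_0/((d-d_0)r^2)$. For large $d$, with probability at least $1/2$ this happens at none of the points.

On that event, Lemma 11 shows that the ideal and true functions have the same value and gradient at every query point and proximal point. The proximal answers also agree, because for $\eta<1/L_0$ they are uniquely determined by their first-order condition. The true run thus coincides with the ideal run, and its output satisfies (9).

*Scaling.* Take $x^0=0$ and $f_i(x)=(La^2/L_0)\hat f_i(x/a)$, with $a^2=L_0\Delta/(2L\mathcal H)$. Assumptions 1 and 2 hold, and (9) becomes $\|\nabla f(\tilde x)\|^2\ge L\Delta/(3200L_0\mathcal H)$. $\square$

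***Proof of Theorem 2.*** Lemmas 7–9 give a barrier of height $O(TN_k)$, and Lemma 10 gives one of height $O(TR)$. Apply Lemma 12 to the one of smaller height. $\square$

## D Limitations

The results are worst-case guarantees with exact client gradients, and we report no experiments. The rates for $k\ge2$ relax the once-per-epoch rule, which Theorem 2 shows is unavoidable. The hard instances have very large dimension, and the absolute constants are not optimized. Faster rates may be possible in low dimension or under higher-order smoothness.
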